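\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open problem}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Err}{\mathfrak{E}}

\title{\textbf{Grid Resolution in Stable Spline KANs:}\\
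A Depth-Free Bernstein Inequality and the Sharp Depth--Grid Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the accuracy lost when a deep Kolmogorov--Arnold network (KAN) is replaced by a spline network under a layerwise Lipschitz budget. The target has depth $L$ and edges whose $(k+1)$st derivatives have row sums at most $\kappa$. The approximant uses $C^{k-1}$ splines of degree $k\ge2$ and mesh $h$. It may have any depth and any widths, and may be found by any method. If the budget is preserved, the minimax error is of order
\[
\min\{h,\ L\kappa h^{k+1}\}.
\]

First, a nonlinear edgewise scheme attains this rate without increasing any edge Lipschitz constant. Exact stability therefore costs no approximation order, and the error stays $O(h)$ at every depth.

Second, we prove a Bernstein inequality independent of depth and width: stable smooth-spline networks have a fixed fractional amount of smoothness beyond Lipschitz continuity. For quadratic and cubic splines their derivatives along lines have variation $O(1/h)$. This gives the matching lower bound.

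Finally, we find the slack at which the law breaks down. Among bounded budgets, the lower bound survives a slack of $cL\kappa h^k$, whereas a slack of $CL\kappa h^k$ permits arbitrary accuracy on the same grid. Hence the grid threshold $G\asymp L^{1/k}$, known to be sufficient for stable high-order discretisation, is a transition for all methods.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Can a stable network refine its own grid?}

Take a nondecreasing $1$-Lipschitz cubic spline $\psi$ with $\psi(y)=y$ for $y\le0$ and $\psi(y)<y$ for $y>0$. Its iterates converge to $\min\{y,0\}$. So a stable network on a fixed grid can form an arbitrarily sharp corner, and its second derivative has no bound uniform in the depth.

Edges that already have corners can do much more. Composing the maps
\begin{equation}\label{eq:fold}
y\longmapsto|y-2^{-j}|,\qquad j=1,\dots,L,
\end{equation}
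gives a function on $[0,1]$ with $2^L$ pieces of alternating slope $\pm1$. Each edge has one knot and Lipschitz constant one, so here depth replaces the grid at no cost.

If smooth splines could do the same, lower bounds for particular discretisation operators would say little: one could enlarge the network and fit it again. We ask two questions.

\medskip
\noindent\textbf{Q1 (resolution).} Under a Lipschitz budget, can depth and width produce oscillations much finer than the grid?

\noindent\textbf{Q2 (optimal discretisation).} How accurately can a stable deep network be approximated on a given grid, if every method and every architecture is allowed?

\subsection{The minimax quantity}

Let $\lambda_\ell$ be the Lipschitz constant of layer $\ell$. Write $\Tcal_k(L,\kappa)$ for the depth-$L$ KANs with $\lambda_\ell\le1$ and $(k+1)$st derivative envelopes at most $\kappa$. Write $\Scal_k(h,B)$ for the KANs \emph{of arbitrary size} whose edges are splines of degree $k$ and mesh $h$, and which satisfy $\prod_\ell\max\{1,\lambda_\ell\}\le B$. Section~\ref{sec:setting} gives the details. We study
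\[
\Err_k(L,\kappa;h,B):=\sup_{F\in\Tcal_k(L,\kappa)}\ \inf_{\widehat F\in\Scal_k(h,B)}\|F-\widehat F\|_{C^0([-1,1]^{n_0})},
\]
where the supremum also runs over the input dimension $n_0$. The value $B=1$ is exact preservation of the budget, and $B-1$ is the slack.

\subsection{Results}

\begin{theorem}[Depth--grid law]\label{thm:main}
Let $k\ge2$ and $B_0>1$. There are $C=C(k)$ and $c=c(k,B_0)>0$ with the following property. Let $L\ge1$, $\kappa>0$, $0<h\le1$, and put $\sigma:=L\kappa h^k$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $1\le B\le\min\{B_0,\,1+c\sigma\}$, then
\[
c\,h\min\{1,\sigma\}\ \le\ \Err_k(L,\kappa;h,B)\ \le\ C\,h\min\{1,\sigma\}.
\]
\item If $B\ge e^{C\sigma}$, then $\Err_k(L,\kappa;h,B)=0$.
\end{enumerate}
\end{theorem}

This answers Q2. The proof has three parts.

\textbf{A. Full order with the exact budget} (Theorem~\ref{thm:scheme}). One nonlinear operator, applied edge by edge, gives the upper bound. It does not depend on $L$ and does not change the architecture.

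\textbf{B. A depth-free Bernstein inequality} (Theorem~\ref{thm:bernstein}). There is $\alpha=\alpha(k)>0$ such that, for $h\le1$, the restriction $f$ of any network in $\Scal_k(h,1)$ to a line satisfies
\[
\int_0^1|f'(x+t)-f'(x)|^2\,dx\le C\,(t/h)^{\alpha}.
\]
For $k=2,3$ one even has $\Var_{[0,1]}(f')\le C/h$, the order of a single edge. So the answer to Q1 is no: oscillations far below the grid scale must have small slope.

\textbf{C. The critical slack} (Theorems~\ref{thm:lower} and \ref{thm:zero}). The Bernstein inequality gives the lower bound in (i), already for a target of width one. A construction with side branches gives (ii).

\subsection{What is new and what is classical}

The main new ingredient is Theorem~\ref{thm:bernstein}. We construct a convex functional that controls a fractional derivative of $f'$ and that no $1$-Lipschitz spline edge can increase. Monotonicity must be exact, since any factor larger than one would be raised to the depth. The functional is assembled from minimal values of the Rudin--Osher--Fatemi problem \cite{ROF}. The optimality conditions we use for that problem are the classical taut-string conditions \cite{MvdG}, and Lemma~\ref{lem:nu}(c) follows the usual pattern of a Caccioppoli inequality.

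Full approximation order under a shape constraint is known for nonlinear spline methods; see DeVore \cite{DeVore} and Beatson \cite{Beatson}. Section~\ref{sec:upper} adapts their approach, and Lemma~\ref{lem:blend} is a version of Beatson's blending lemma. What we add there is an inequality which stops the error from accumulating in depth. The use of nonlinearity to pass an order barrier for linear stable schemes is also familiar from conservation laws \cite{Harten}.

\subsection{Relation to earlier work}

Liu et al.\ \cite{KAN} prove the rate $h^{k+1}$ for spline KANs, with a constant depending on the representation. Our starting point is Tankman's study \cite{Tankman} of this dependence under a layerwise budget. He shows that a linear high-order scheme has error $O(L\kappa h^{k+1})$ and bounded slack once the number $G\asymp1/h$ of grid intervals satisfies $G\gtrsim(L\kappa)^{1/k}$. He also shows that linear schemes with no slack have order at most two, and that their layer errors can add up. He leaves open what nonlinear schemes can achieve and whether the threshold is necessary \cite[Sections 8 and 11]{Tankman}. Theorem~\ref{thm:scheme} answers the first question. Theorem~\ref{thm:main} answers the second for B-spline edges, with no assumption that the approximant comes from an edgewise operator.

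For ReLU networks with bounded row sums, Huster, Chiang and Chadha \cite{Huster} bound the variation of the derivative independently of depth. Nakhleh and Nowak \cite{NN} prove a related depth saturation theorem; for activations other than ReLU their constants may grow with depth. No such bound holds for learnable linear splines \cite{Neumayer}, because of sawtooth constructions such as \eqref{eq:fold}; compare \cite{Telgarsky}. We know of no earlier depth-free inequality for learnable smooth splines. Proposition~\ref{prop:alpha} shows that the bounded-variation form of the ReLU result is false for splines of large degree.

\section{Setting and conventions}
\label{sec:setting}

Throughout, $k\ge2$. Constants $c,C>0$ depend only on $k$ unless stated otherwise, and may change between occurrences.

A KAN is a composition $F=\Phi_{L-1}\circ\cdots\circ\Phi_0$ with scalar output, where
\[
(\Phi_\ell(x))_j=\sum_{i=1}^{n_\ell}\varphi_{\ell,j,i}(x_i).
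\]
Edges are Lipschitz functions on the whole real line, and their norms are taken on $\R$. We put
\[
\lambda_\ell=\max_j\sum_i\Lip(\varphi_{\ell,j,i}),\qquad
\kappa_\ell=\max_j\sum_i\|\varphi_{\ell,j,i}^{(k+1)}\|_\infty,\qquad
\beta=\prod_\ell\max\{1,\lambda_\ell\}.
\]
The layer budget $\lambda_\ell\le1+c/L$ of \cite{Tankman} implies $\beta\le e^c$.

\begin{definition}[The two classes]
$\Tcal_k(L,\kappa)$ consists of the KANs of depth $L$ and any widths with $\lambda_\ell\le1$ and $\kappa_\ell\le\kappa$ for all $\ell$.

A \emph{spline of degree $k$ and mesh $h$} is a $C^{k-1}$ piecewise polynomial of degree at most $k$ whose knots are at least $h$ apart. $\Scal_k(h,B)$ consists of the KANs of any depth and widths with such edges and with $\beta\le B$.
\end{definition}

In the lower bounds the knots may be nonuniform and may differ between edges. All our constructions use the knots $h\Z$.

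We write $N_{i,d}$ for the cardinal B-spline of degree $d$ supported on $[i,i+d+1]$. These functions are nonnegative, sum to one and have integral one. A polynomial of degree at most $d$ equals $\sum_ic_iN_{i,d}$, where $c_i$ is a polynomial in $i$ of degree at most $d$. We also use Markov's inequality $\|P'\|_{L^\infty(J)}\le2d^2|J|^{-1}\|P\|_{L^\infty(J)}$ for polynomials of degree $d$, and the Landau--Kolmogorov inequality $\|g'\|_\infty\le C\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}$ on $\R$. See \cite{DL} for these facts.

\section{A constructive upper bound: full order with the exact budget}
\label{sec:upper}

Put $m:=2k^2$.

\begin{lemma}[Blending]\label{lem:blend}
Let $P,\widetilde P$ be polynomials of degree at most $k-1$. There is a spline $S$ of degree $k-1$ with integer knots such that $S=P$ on $(-\infty,1]$, $S=\widetilde P$ on $[m-1,\infty)$, and $S(x)$ lies between $P(x)$ and $\widetilde P(x)$ for every $x$.
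\end{lemma}

\begin{proof}
Assume $P\ne\widetilde P$ and write $\widetilde P-P=\sum_ic_iN_{i,k-1}$. Split $\{0,\dots,m-1\}$ into $k$ runs of length $2k$. The polynomial $i\mapsto c_i$ has at most $k-1$ zeros, so it has constant sign on some run $\{i_0-k,\dots,i_0+k-1\}$. Set $S=P+\sum_{i\ge i_0}c_iN_{i,k-1}$. At a given point, the nonzero B-splines have indices all below $i_0$, or all at least $i_0$, or all in the run. In each case $S$ lies between $P$ and $\widetilde P$. The two identities follow from $k\le i_0\le m-k$.
\end{proof}

\begin{theorem}[The scheme]\label{thm:scheme}
There is a map $Q_h$ from Lipschitz functions to splines of degree $k$ with knots $h\Z$ such that
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Lip(Q_h\varphi)\le\Lip(\varphi)$;
\item $\|Q_h\varphi-\varphi\|_\infty\le Ch^{k+1}\|\varphi^{(k+1)}\|_\infty$;
\item $|Q_h\varphi(v)-\varphi(u)|\le\Lip(\varphi)\max\{|u-v|,\,mh\}$ for all $u,v\in\R$.
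\end{enumerate}
\end{theorem}

\begin{proof}
Affine functions are left unchanged. Otherwise rescale so that $h=\Lip(\varphi)=1$, and let $H=\|\varphi^{(k+1)}\|_\infty\in(0,\infty]$. Let $H_0>0$ be a small constant.

\emph{Case $H>H_0$.} Use Schoenberg's operator, $Q_1\varphi=\sum_i\varphi(i+\frac{k+1}2)N_{i,k}$. Its derivative is a convex combination of difference quotients of $\varphi$, which gives (a). Moreover $Q_1\varphi(v)=\mathbb E\varphi(\xi)$ for a random variable with $\mathbb E\xi=v$ and $|\xi-v|\le m$. The convex function $u\mapsto\mathbb E|\xi-u|$ equals $|v-u|$ when $|v-u|\ge m$, so it is at most $m$ otherwise. This gives (c). Taking $u=v$ gives (b), since $m\le mH/H_0$.

\emph{Case $H\le H_0$.} Let $I_j=[jm,(j+1)m]$ and $\tau=2m^kH$. By the Landau--Kolmogorov inequality, $\varphi'$ varies by at most $1/4$ on each $I_j$ if $H_0$ is small.

Let $P_j$ be the Taylor polynomial of $\varphi'$ of degree $k-1$ at $jm$, divided by $1+\tau/2$. On $I_{j-1}\cup I_j$ we have $|P_j|\le1$ and $|P_j-\varphi'|\le\tau$. Choose a sign $\epsilon_j$ with $\epsilon_j\varphi'(jm)\ge0$. Let $d_j\ge0$ be the smaller of the means of $1-\epsilon_j\varphi'$ over $I_{j-1}$ and over $I_j$. The polynomial $1-\epsilon_jP_j$ is nonnegative on both intervals and has mean at most $d_j+\tau$ on one of them. By equivalence of norms it is at most $C(d_j+\tau)$ on both. Define $\widetilde P_j$ by
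\[
1-\epsilon_j\widetilde P_j=\frac{d_j}{d_j+\tau}\,(1-\epsilon_jP_j).
\]
Then $|\widetilde P_j|\le1$ and $|\widetilde P_j-\varphi'|\le C\tau$ on $I_{j-1}\cup I_j$.

On each $I_j$, blend $\widetilde P_j$ into $\widetilde P_{j+1}$ by Lemma~\ref{lem:blend}. This gives a spline $S$ with $|S|\le1$ and $|S-\varphi'|\le C\tau$. Put
\[
\gamma_j=\int_{I_j}(S-\varphi'),\qquad S_*=S-\sum_j\gamma_jN_{jm,k-1},\qquad
Q_1\varphi(x)=\varphi(0)+\int_0^xS_* .
\]
Then $|S_*-\varphi'|\le C\tau$, and $Q_1\varphi=\varphi$ on $m\Z$. This proves (b).

For (a), fix $I_j$. If $\epsilon_j\ne\epsilon_{j+1}$, then $\varphi'$ has a zero in $I_j$, so $|S_*|\le\frac14+C\tau\le1$ there. If $\epsilon_j=\epsilon_{j+1}=\epsilon$, let $d\ge\max\{d_j,d_{j+1}\}$ be the mean of $1-\epsilon\varphi'$ over $I_j$. On $I_j$,
\[
1-\epsilon S\le\frac d{d+\tau}\,(1-\epsilon\varphi'+\tau),
\]
and the right side has mean $d$. Hence $\epsilon\gamma_j\ge0$, and $-1\le-\frac14-C\tau\le\epsilon S_*\le\epsilon S\le1$.

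For (c), every $z\in m\Z$ gives $|Q_1\varphi(v)-\varphi(u)|\le|v-z|+|u-z|$. If some such $z$ lies between $u$ and $v$, this bound is $|u-v|$. Otherwise $u$ and $v$ lie in one $I_j$, and the bounds given by its two endpoints add up to $2m$.
\end{proof}

\begin{corollary}[Error at arbitrary depth]\label{cor:upper}
Let $\widehat F$ be obtained from a KAN $F$ by applying $Q_h$ to every edge. No edge Lipschitz constant increases, and
\[
\|F-\widehat F\|_{C^0(\R^{n_0})}\le\beta\min\Bigl\{2k^2h,\ Ch^{k+1}\sum_\ell\kappa_\ell\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $E_\ell$ be the $\ell^\infty$ distance between the two trajectories at layer $\ell$, so $E_0=0$. Property (c) gives $E_{\ell+1}\le\lambda_\ell\max\{E_\ell,mh\}$. Property (b) gives $E_{\ell+1}\le\lambda_\ell E_\ell+Ch^{k+1}\kappa_\ell$. Iterate each inequality.
\end{proof}

This proves the upper bound in Theorem~\ref{thm:main}(i).

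\section{A Bernstein inequality independent of depth and width}
\label{sec:bernstein}

\begin{theorem}[Depth-free Bernstein inequality]\label{thm:bernstein}
For every $k\ge2$ there are $\alpha>0$ and $C$ such that the following holds. Let $F\in\Scal_k(h,B)$ and $f(x)=F(x_0+xv)$, where $\|v\|_\infty\le1$. For every bounded interval $J$ and every $t>0$,
\begin{equation}\label{eq:bernstein}
\int_J|f'(x+t)-f'(x)|^2\,dx\le CB^2\Bigl(\frac{Bt}h\Bigr)^{\alpha}(|J|+h).
\end{equation}
If $k\in\{2,3\}$, then moreover $\Var_J(f')\le CB\,(1+B|J|/h)$.
\end{theorem}

The idea is that an edge can create fine oscillation only by dissipating some of the energy $\int|f'|^2$. It creates oscillation near one scale, while the dissipation is felt at every coarser scale. If the scales are weighted by a small enough power, the dissipation wins. Clipping is an exception to this picture and is treated separately.

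\subsection{Reduction to one window}

Put $a=1/(80k^2)$ and $I=[0,1]$. Call $\varphi$ \emph{admissible} if it is a $1$-Lipschitz spline of degree $k$ and mesh $1/a$. Markov's inequality gives
\begin{equation}\label{eq:curv}
|\varphi''|\le1/40 .
\end{equation}
Let $\Gcal$ be the smallest convex set of functions on $I$ that contains the affine functions with slope in $[-1,1]$ and is closed under $g\mapsto\varphi\circ g$ for admissible $\varphi$. Each $g\in\Gcal$ is $1$-Lipschitz and piecewise polynomial. Its range has length at most one, so it contains at most one knot of any admissible $\varphi$.

If $f$ is as in Theorem~\ref{thm:bernstein}, $x_1\in\R$ and $0<A\le ah/B$, then
\begin{equation}\label{eq:window}
x\longmapsto\frac{f(x_1+Ax)}{AB}\quad\text{belongs to }\Gcal .
\end{equation}
Indeed, divide the neurons of layer $\ell$ by $A\beta_\ell$, where $\beta_\ell=\prod_{j<\ell}\max\{1,\lambda_j\}\le B$. The rescaled layers have Lipschitz constants at most one, and their edges have mesh $h/(A\beta_\ell)\ge1/a$. By induction on $\ell$, all rescaled neurons lie in $\Gcal$.

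\subsection{The energy below a given amplitude}

For a Lipschitz function $f$ on $I$ and $\delta>0$, define
\[
e_\delta(f):=\min_u\bigl\{\|f'-u\|_2^2+2\delta\,|Du|(\R)\bigr\}.
\]
Here $u$ ranges over functions of bounded variation on $\R$ that vanish outside $I$, so jumps at the endpoints count. The minimum is attained, by lower semicontinuity. The functional $e_\delta$ is convex and even in $f$, ignores additive constants, and is nondecreasing in $\delta$. One may think of it as the energy carried by oscillations of amplitude below $\delta$.

Let $u$ be the minimiser and $w=f'-u$. Perturbing and scaling $u$ gives $|\int wz|\le\delta|Dz|(\R)$ for every competitor $z$, and $\int wu=\delta|Du|(\R)$. Taking for $z$ indicators of intervals shows that $w$ has a primitive $W$ with $|W|\le\delta$. Extend $f$ and $W$ continuously by constants outside $I$. Since $\int wu=-\int W\,dDu$, we obtain
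\begin{equation}\label{eq:taut}
W'=f'-u,\qquad|W|\le\delta,\qquad W\,Du=-\delta\,|Du| .
\end{equation}
For any $g$ and $z$ we have $\|g'-z\|_2^2+2\delta|Dz|(\R)\ge2\int wg'-\|w\|_2^2$, with equality for $(g,z)=(f,u)$. Therefore
\begin{equation}\label{eq:subgrad}
e_\delta(g)\ge e_\delta(f)+2\int w\,(g'-f').
\end{equation}

From now on $f$ is also piecewise polynomial. For a bounded function $q$ on its range, put
\[
\mu(q)=\int q(f)\,f'^2\,dx,\qquad
\nu_\delta(q)=\int q(f)\,f'w\,dx=\mu(q)-\int q(f)\,f'u\,dx .
\]
We regard $\mu$ as a measure on the range of $f$. It has a bounded density, because $f$ has finitely many monotone pieces. A \emph{valley} is a nonnegative continuous function on an interval that is first nonincreasing and then nondecreasing; either part may be absent.

\begin{lemma}[Three estimates]\label{lem:nu}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $T$ is a valley, then $\nu_\delta(T)\ge0$.
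\item If $q\ge0$ is Lipschitz, then $\nu_\delta(q)\ge-\mu\bigl(\delta|q'|+\delta^2q'^2/(4q)\bigr)$, with $0/0=0$.
\item Let $Z$ be an interval with $|Z|\le\delta$. Let $R$ be the union of the two adjacent intervals of length $\rho\le\delta$. Let $0\le\zeta\le1$ equal $1$ on $Z$, vanish outside $Z\cup R$, and have Lipschitz constant at most $2/\rho$. If $|q|\le\zeta^2$, then
\[
|\nu_\delta(q)-\mu(q)|\le C\mu(R),
\]
where $C$ depends only on $\delta/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $s\in\R$, and put $f_0=\min\{f,s\}$ and $y=f-f_0$. Let $u_0,W_0$ satisfy \eqref{eq:taut} for $f_0$. We claim that $Du_0\ge0$ on the open set $\{y>0\}\subset\R$.

Suppose a point $x$ of this set lies in the support of the negative part of $Du_0$. Then $W_0(x)=\delta$. By continuity of $W_0$ and \eqref{eq:taut}, $Du_0\le0$ near $x$. Since $f_0$ is constant near $x$, we have $W_0''=-Du_0\ge0$ there. A convex function with an interior maximum is constant, so $Du_0=0$ near $x$. This contradiction proves the claim.

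As $f_0'y'=0$ almost everywhere, \eqref{eq:subgrad} at $f_0$ gives
\[
e_\delta(f)-e_\delta(f_0)\ge-2\int u_0y'=2\int y\,dDu_0\ge0 .
\]
Now \eqref{eq:subgrad} at $f$, with $g=f_0$, gives $\nu_\delta(\one_{(s,\infty)})\ge0$. By symmetry $\nu_\delta(\one_{(-\infty,s)})\ge0$. Each superlevel set of a valley is a disjoint union of at most two such half-lines, intersected with the range. Integrate over the level.

(b) For Lipschitz $q$, integrate $(q(f)W)'u$ by parts and use \eqref{eq:taut}:
\begin{equation}\label{eq:parts}
\int q(f)\,wu=\delta\int q(f)\,d|Du|-\int q'(f)f'\,Wu .
\end{equation}
Since $f'=w+u$ and $|u|\le|f'|+|w|$, for $q\ge0$ we get
\[
\nu_\delta(q)\ge\int q(f)w^2-\delta\int|q'(f)|\,|f'|\,(|f'|+|w|).
\]
Minimise the integrand over $|w|$.

(c) Put $\eta=\zeta^2$ and
\[
E_1=\delta\int\eta(f)\,d|Du|,\qquad E_2=\int\eta(f)u^2,\qquad
Y=\int_{\{f\in R\}}\zeta(f)|f'u|\le\bigl(\mu(R)E_2\bigr)^{1/2}.
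\]
Let $X$ be the primitive of $q\one_Z$ that vanishes at the midpoint of $Z$, so $|X|\le\delta/2$. Then $q=(\eta X)'-\eta'X+q\one_R$. Integrating the first term by parts gives
\begin{equation}\label{eq:cacc}
\Bigl|\int q(f)f'u\Bigr|\le\tfrac12E_1+CY .
\end{equation}
Apply \eqref{eq: parts} with $q=\eta$, and then \eqref{eq:cacc} with $q=\eta$:
\[
E_1+E_2=\int\eta(f)f'u+\int\eta'(f)f'Wu\le\tfrac12E_1+C\bigl(\mu(R)E_2\bigr)^{1/2}.
\]
Hence $E_1+E_2\le C\mu(R)$. Substitute this into \eqref{eq:cacc}.
\end{proof}

\subsection{Tempered weights}

\begin{definition}
A Lipschitz function $b\ge0$ on a compact interval $V$ is \emph{$D$-tempered}, for an integer $D$, if there is a nonempty set $\mathcal Z\subset V$ of at most $D$ points such that, with $r(v)=\dist(v,\mathcal Z)$,
\begin{equation}\label{eq:tempered}
|b'(v)|\le D\,\frac{b(v)}{r(v)}\ \text{ a.e.},\qquad
b(v')\le D\Bigl(1+\frac{|v-v'|}{r(v)}\Bigr)^{D}b(v)\quad(v\notin\mathcal Z,\ v'\in V).
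\end{equation}
\end{definition}

Nonnegative polynomials are tempered. The spline $t_+^{k-1}$ is not, but it is a valley. These two types account for all nonnegative splines with one knot.

\begin{lemma}[Decomposition at a knot]\label{lem:decomp}
Let $p\ge0$ be a spline of degree $d=k-1$ on $V$ with at most one knot. Then $p=T+b_0$, where $T$ is a valley and $b_0$ is $D$-tempered, with $D=D(k)$. For the same set $\mathcal Z$, also $|p'|\le Dp/r$ a.e.
\end{lemma}

\begin{proof}
Place the origin at the knot, or at any point of $V$ if there is none. For $\pm t\ge0$ we have $p(t)=P_\pm(t)=q(t)+c_\pm|t|^d$, with a common lower-order part $q(t)=\sum_{j<d}q_jt^j$. Put
\[
U(t)=\sum_{j<d}|q_j||t|^j,\qquad T=(c_\pm|t|^d-2U)_+,\qquad b_0=p-T=\min\{p,\,q+2U\}.
\]
The ratio $U(t)/|t|^d$ is nonincreasing in $|t|$, so $T$ is a valley. Also $0\le b_0\le3U$.

Let $\mathcal Z$ consist of $0$ and the points of $V$ nearest to the complex zeros of $P_+$ and $P_-$, omitting a polynomial that vanishes identically. For $P=P_\pm$, factorisation gives
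\begin{equation}\label{eq:factor}
|P'(t)|\le d\,\frac{|P(t)|}{r(t)},\qquad
|P(y)|\le\Bigl(1+\frac{|y-t|}{r(t)}\Bigr)^d|P(t)|\qquad(t\in V\setminus\mathcal Z,\ y\in\R).
\end{equation}
This proves the bound on $p'$. We check \eqref{eq:tempered} for $b_0$ at a point $t$.

If $b_0(t)=q(t)+2U(t)$, then $b_0(t)\ge U(t)$. Both inequalities follow from $r(t)\le|t|$ and
\[
|(q+2U)'(t)|\le\frac{3dU(t)}{|t|},\qquad U(t')\le\Bigl(1+\frac{|t-t'|}{|t|}\Bigr)^dU(t).
\]

Otherwise $b_0(t)=P(t)$, where $P$ is the polynomial on the side of $t$. The first inequality is in \eqref{eq:factor}. So is the second when $t'$ is on the same side of $0$, since then $b_0(t')\le P(t')$. If $t'$ is on the other side, equivalence of norms on polynomials gives
\[
b_0(t')\le3U(t')\le C\max_{|y|\le|t'|}|P(y)| .
\]
Every such $y$ satisfies $|y-t|\le|t-t'|$, so \eqref{eq:factor} applies again.
\end{proof}

\begin{proposition}[Dissipation dominates creation]\label{prop:scales}
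For every $D$ there is $\alpha\in(0,\frac12]$ such that, whenever $b$ is $D$-tempered on the range of $f$,
\[
\int_0^1\nu_\delta(b)\,\frac{d\delta}{\delta^{1+\alpha}}\ \ge\ -\frac1\alpha\,\mu(b).
\]
\end{proposition}

\begin{proof}
In this proof constants depend only on $D$. Put $c_1=1/(6D+6)$. We first show that
\begin{equation}\label{eq:onescale}
\nu_\delta(b)\ \ge\ \mu\bigl(b\,\one_{\{r<c_1\delta\}}\bigr)-C_1\,\mu\Bigl(b\,\frac\delta r\,\one_{\{r\ge c_1\delta\}}\Bigr)
\end{equation}
for some $C_1\ge1$.

\emph{Step 1 (partition of the range).} Let $\rho=c_1\delta$. Divide each interval $[j\delta/2,(j+1)\delta/2]$, $j\in\Z$, into $D+1$ parts of length $3\rho$. One part has no point of $\mathcal Z$ in its interior. Let $R_j$ be its middle third, so $r\ge\rho$ on $R_j$. Let $Z_j$ be the interval between $R_j$ and $R_{j+1}$; its length is at most $\delta$.

Choose cutoffs $\zeta_j$ for the $Z_j$ as in Lemma~\ref{lem:nu}(c), with $\sum_j\zeta_j^2=1$. Sine and cosine transitions on the $R_j$ do this. Call $j$ \emph{near} if $Z_j$ meets $\mathcal Z$. The near intervals $Z_j$ cover $\{r<\rho\}$. For near $j$ we have $\rho\le r\le2\delta$ on $R_j\cup R_{j+1}$.

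\emph{Step 2 (near intervals).} By the second inequality in \eqref{eq:tempered}, the maximum of $b$ on the support of $\zeta_j$ is at most $Cb(v)$ for every $v\in R_j\cup R_{j+1}$ in the range of $f$. Lemma~\ref{lem:nu}(c) therefore gives
\[
\nu_\delta(b\zeta_j^2)\ge\mu(b\zeta_j^2)-C\mu\bigl(b\,\one_{R_j\cup R_{j+1}}\bigr).
\]

\emph{Step 3 (the rest).} Let $q=b\zeta^2$, where $\zeta^2=1-\sum_{j\text{ near}}\zeta_j^2$. This function vanishes on $\{r<\rho\}$. The derivative $\zeta'$ is bounded by $2/\rho$ and is supported on the intervals $R_j$ adjacent to near intervals. The first inequality in \eqref{eq:tempered} then gives
\[
\delta|q'|+\frac{\delta^2q'^2}{4q}\le C\,b\,\frac\delta r\,\one_{\{r\ge\rho\}} .
\]
Apply Lemma~\ref{lem:nu}(b), and add the estimates of Step 2 over the near $j$. This proves \eqref{eq:onescale}.

\emph{Step 4 (summing over scales).} Take $\alpha=c_1/(2C_1)$. For $r>0$ and $s=\min\{1,r/c_1\}$,
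\[
\int_s^1\frac{d\delta}{\delta^{1+\alpha}}-\frac{C_1}r\int_0^s\frac{d\delta}{\delta^{\alpha}}
\ \ge\ \frac{s^{-\alpha}-1}\alpha-\frac{2C_1}{c_1}s^{-\alpha}=-\frac1\alpha .
\]
Integrate against $b\,d\mu$. Fubini's theorem applies because $r^{-\alpha}$ is $\mu$-integrable.
\end{proof}

\subsection{A functional that no edge can increase}

For $\alpha\in(0,\frac12]$ define
\[
\Psi(g):=\int_0^1e_\delta(g)\,\frac{d\delta}{\delta^{1+\alpha}}+\frac1\alpha\|g'\|_2^2 .
\]
This functional is convex and even. Taking $u=g'$ shows that it is finite on continuous piecewise polynomials, and at most $8+1/\alpha$ on affine functions with slope in $[-1,1]$.

\begin{proposition}\label{prop:monotone}
There is $\alpha=\alpha(k)$ such that $\Psi(\varphi\circ g)\le\Psi(g)$ for all $g\in\Gcal$ and all admissible $\varphi$.
\end{proposition}

\begin{proof}
We may assume that $V=g(I)$ is not a point.

\emph{Step 1 (slopes in $[\frac12,1]$).} Here we assume only that $\varphi$ is a spline of degree $k$ on $V$ with at most one knot and $\frac12\le\varphi'\le1$. Decompose $p=1-\varphi'=T+b_0$ by Lemma~\ref{lem:decomp}. On $\varphi(V)$ define $\widetilde T$ and $b$ by
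\[
\widetilde T\circ\varphi=\frac T{1-T},\qquad b\circ\varphi=\frac{b_0}{(1-p)(1-T)} .
\]
Then $\widetilde T$ is a valley. The denominator in the second formula lies in $[\frac14,1]$ and has derivative $O(1/r)$. The map $\varphi$ changes distances by a factor of at most two. Hence $b$ is $D$-tempered, with exceptional set $\varphi(\mathcal Z)$ and a new constant $D=D(k)$. Choose $\alpha$ by Proposition~\ref{prop:scales}.

Put $f=\varphi\circ g$. Since $(\widetilde T+b)\circ\varphi=p/(1-p)$, we have $g'-f'=(\widetilde T+b)(f)\,f'$. By \eqref{eq:subgrad}, Lemma~\ref{lem:nu}(a) and convexity of the square,
\begin{equation}\label{eq:step}
e_\delta(g)-e_\delta(f)\ge2\nu_\delta(b),\qquad\|g'\|_2^2-\|f'\|_2^2\ge2\mu(b).
\end{equation}
Proposition~\ref{prop:scales} now gives $\Psi(g)\ge\Psi(f)$.

\emph{Step 2 (general edges).} If $|\varphi'|>\frac12$ throughout $V$, apply Step 1 to $\varphi$ or $-\varphi$. Otherwise $\varphi'$ takes a value $s\in[-\frac12,\frac12]$ on $V$, and $|\varphi'-s|\le1/40$ on $V$ by \eqref{eq:curv}. Write
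\begin{equation}\label{eq:split}
\varphi=\Bigl(s-\frac3{20}\Bigr)\mathrm{id}+\frac15\varphi_1,\qquad
\varphi_1'=\frac34+5(\varphi'-s)\in\Bigl[\frac58,\frac78\Bigr]\ \text{ on }V .
\end{equation}
The absolute values of the two coefficients sum to less than one. Step 1 applies to $\varphi_1$, and convexity of $\Psi$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bernstein}]
Proposition~\ref{prop:monotone} and convexity give $\Psi\le8+1/\alpha$ on all of $\Gcal$. Since $e_\delta$ is nondecreasing in $\delta$ and $e_\delta\le1$ on $\Gcal$,
\begin{equation}\label{eq:decay}
e_\delta(g)\le C\delta^\alpha\qquad(g\in\Gcal,\ \delta>0).
\end{equation}
Let $t\le\frac12$ and let $u$ attain $e_t(g)$. Truncation shows that $|u|\le1$. Therefore
\[
\int_0^{1/2}|g'(x+t)-g'(x)|^2dx\le6\|g'-u\|_2^2+6t\,|Du|(\R)\le6e_t(g)\le Ct^\alpha .
\]
Take $A=ah/B$, cover $J$ by consecutive intervals of length $A/2$, and apply \eqref{eq:window}. This proves \eqref{eq:bernstein} for $t\le A/2$. For larger $t$ it follows from $|f'|\le B$.
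\end{proof}

\subsection{Quadratic and cubic splines}

\begin{proof}[Proof of the variation bound]
Let $k\in\{2,3\}$. We show that in both uses of Step 1 above one can write $p=T+b_0$, with $T$ a valley and $|b_0'|\le b_0$.

For $\varphi_1$ in \eqref{eq:split} we have $p\ge\frac18\ge|p'|$, so take $T=0$.

For admissible $\varphi$, the spline $p=1-\varphi'$ is nonnegative on all of $\R$. If it is a valley on $V$, take $b_0=0$. Otherwise it has a local maximum at an interior point $v_1$ of $V$. When $k=2$, this point is the knot. Nonnegativity on the adjacent cells, which have length at least $1/a$, gives $|p'|\le a\,p(v_1)$ on $V$. So we may take $T=0$.

When $k=3$, we have $p'(v_1)=0$, and a quadratic piece containing $v_1$ is concave. It extends a distance at least $1/(2a)$ from $v_1$, so nonnegativity gives $p''\ge-8a^2p(v_1)$ on it. Any other piece meeting $V$ starts at a height at most $p(v_1)$ with nonpositive outward slope, so it obeys the same bound. Put $b_0(v)=p(v_1)\bigl(1-4a^2(v-v_1)^2\bigr)$. Then $|b_0'|\le b_0$ on $V$. The function $T=p-b_0$ is convex with $T(v_1)=T'(v_1)=0$, so it is a valley.

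In all cases $|p'|+|T'|\le C$, so the weight $b$ of Step 1 satisfies $|b'|\le Cb$. Lemma~\ref{lem:nu}(b) gives $\nu_\delta(b)\ge-C_2\delta\mu(b)$ for $\delta\le1$. By \eqref{eq:step} and \eqref{eq:split}, no admissible edge increases the convex functional $e_\delta(g)+C_2\delta\|g'\|_2^2$. Thus $e_\delta\le C\delta$ on $\Gcal$. As $\delta\to0$, the minimisers converge to $g'$ in $L^2$ and have bounded variation, uniformly in $\delta$ and $g$. Hence $\Var_I(g')\le C$. Cover $J$ by overlapping windows \eqref{eq:window} to finish.
\end{proof}

\section{A lower bound against all stable spline networks}
\label{sec:lower}

When $\sigma$ is small, our target will have only a faint oscillation, and \eqref{eq:decay} alone would not detect it. We need a relative estimate: a network must give up far more slope than it gains in fine oscillation.

For an integer $n\ge1$ and a continuous function $g$ on $I$, put
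\[
\Lcal_n(g)=\sum_{i=n}^{2n-1}\Bigl[g\Bigl(\frac{i+1/4}{3n}\Bigr)-\frac12g\Bigl(\frac i{3n}\Bigr)-\frac12g\Bigl(\frac{i+1/2}{3n}\Bigr)\Bigr],
\qquad\Delta(g)=1-\osc_Ig .
\]
Then $|\Lcal_n(g)|\le2n\|g\|_\infty$. For Lipschitz $g$ we can write $\Lcal_n(g)=\int g'\Omega'$, where $\Omega$ is supported in $[\frac13,\frac23]$, $|\Omega'|\le1$ and $|\Omega|\le1/n$.

\begin{lemma}[Oscillation costs slope]\label{lem:deficit}
For every $\epsilon>0$ there is $n=n(k,\epsilon)$ such that $|\Lcal_n(g)|\le\epsilon\,\Delta(g)$ for all $g\in\Gcal$.
\end{lemma}

\begin{proof}
The inequality holds for the affine generators. It is preserved by convex combinations, since $\Delta$ is concave. We show that it passes from $g$ to $f=\varphi\circ g$ for admissible $\varphi$. Let $\Delta_0\in(0,\frac1{24}]$ be chosen below.

Suppose first that $\Delta(f)<\Delta_0$, so also $\Delta(g)<\Delta_0$. Changing signs, assume that $g$ attains its minimum before its maximum. Splitting $I$ at these two points gives
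\[
\int_I|g'-1|\le2\Delta_0 .
\]
By \eqref{eq:curv}, $\varphi'$ has constant sign on $V=g(I)$, and we may take it positive. With $p=1-\varphi'\ge0$,
\[
\Delta(f)-\Delta(g)=\int_Vp .
\]
Every point of $g([\frac13,\frac23])$ is at distance at least $\frac14$ from both ends of $V$. It is therefore an endpoint of a subinterval of $V$ of length $\frac14$ with no knot in its interior. By equivalence of norms, $|p|+|p'|\le C\int_Vp$ at such points. Integration by parts gives
\[
|\Lcal_n(g)-\Lcal_n(f)|=\Bigl|\int p(g)(g'-1)\Omega'-\int p'(g)g'\Omega\Bigr|
\le C\Bigl(\Delta_0+\frac1n\Bigr)\int_Vp .
\]
Fix $\Delta_0$ with $C\Delta_0\le\epsilon/2$, and require $n\ge2C/\epsilon$. The inequality then passes to $f$.

Suppose next that $\Delta(f)\ge\Delta_0$. Let $u$ attain $e_{1/n}(f)$. By \eqref{eq:decay},
\[
|\Lcal_n(f)|\le\|f'-u\|_2+\frac1n|Du|(\R)\le Cn^{-\alpha/2}.
\]
This is at most $\epsilon\Delta_0$ for large $n$.
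\end{proof}

\begin{theorem}[A hard scalar tower]\label{thm:lower}
For every $B_0>1$ there is $c=c(k,B_0)>0$ with the following property. For all $L$, $\kappa$ and $h\le1$ there is $F\in\Tcal_k(L,\kappa)$ of width one such that
\[
\|F-\widehat F\|_{C^0([0,h])}\ge c\,h\min\{1,\sigma\}
\]
for every $\widehat F\in\Scal_k(h,B)$ with $1\le B\le\min\{B_0,1+c\sigma\}$.
\end{theorem}

\begin{proof}
\emph{Step 1 (the tower).} Put $c_0=1/(12\pi e)$ and $\epsilon=c_0/(2B_0+2)$, and take $n$ from Lemma~\ref{lem:deficit}. Set
\[
A=\frac{ah}{B_0},\qquad\varrho=\frac A{6\pi n},\qquad
s=\min\{1,\,e^{-k}L\kappa\varrho^k\},\qquad\theta=\frac sL .
\]
Thus $s=\min\{1,c_2\sigma\}$ with $c_2=c_2(k,B_0)>0$. Define
\[
\chi(x)=x+\theta\varrho\sin(x/\varrho),\qquad
\varphi_\ell(y)=(1+\theta)^{-\ell-1}\chi\bigl((1+\theta)^\ell y\bigr)\quad(0\le\ell<L).
\]
Each $\varphi_\ell$ is $1$-Lipschitz, and $\|\varphi_\ell^{(k+1)}\|_\infty\le e^k\theta\varrho^{-k}\le\kappa$. Their composition is
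\[
F=(1+\theta)^{-L}\chi^{\circ L}\in\Tcal_k(L,\kappa).
\]

\emph{Step 2 (its oscillation).} Put $F_A(x)=F(Ax)/A$. The map $\chi$ is increasing and fixes $\pi\varrho\Z$. Hence $\osc_IF_A=(1+\theta)^{-L}\ge1-s$.

An orbit of $\chi$ whose phase $x/\varrho$ starts at $\pi/2$ modulo $2\pi$ advances by at most $1$ in phase during $L$ steps. Since $\cos1>\frac12$, each step moves it by at least $\theta\varrho/2$. Therefore
\[
\Lcal_n(F_A)\ge n\,\frac{s\varrho}{2eA}=c_0s .
\]

\emph{Step 3 (comparison).} By \eqref{eq:window}, $g(x)=\widehat F(Ax)/(AB)$ lies in $\Gcal$. Put $E=\|F_A-Bg\|_{C^0(I)}$. Then $B\Delta(g)\le B-1+s+2E$. If $B\le\min\{B_0,1+c_2\sigma\}$, then $B-1\le B_0s$. Lemma~\ref{lem:deficit} gives
\[
c_0s\le2nE+\epsilon\bigl((B_0+1)s+2E\bigr)\le(2n+2)E+\tfrac12c_0s .
\]
So the error of $\widehat F$ on $[0,A]$ is $AE\ge Ac_0s/(4n+4)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(i).

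\section{Sharpness of the slack and of the regularity}
\label{sec:sharp}

Let $\Ccal$ be the set of locally uniform limits of networks in $\Scal_k(1,1)$ with one input and integer knots. It is convex, and closed under negation, addition of constants and composition. (Networks of unequal depth are padded with identity edges.)

The spline $\psi$ with $\psi(0)=0$ and $\psi'=1-\sum_{i\ge0}N_{i,k-1}$ fixes $(-\infty,0]$ and satisfies $0\le\psi(y)<y$ for $y>0$. Its iterates converge locally uniformly to $\min\{y,0\}$. So $\Ccal$ contains $y\mapsto y_+$ and all clipping maps.

\subsection{Enough slack removes the error}

\begin{theorem}\label{thm:zero}
Every $F\in\Tcal_k(L,\kappa)$ is a locally uniform limit of networks in $\Scal_k(h,e^{C\sigma})$.
\end{theorem}

\begin{proof}
Rescaling all coordinates reduces to $h=1$ and replaces $\kappa$ by $\kappa h^k$. Let $\varphi$ be an edge, $H=\|\varphi^{(k+1)}\|_\infty$ and $R=\varphi-Q_1\varphi$. We claim that $R\in CH\cdot\Ccal$.

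\emph{Step 1 (products).} If $f_1,f_2\in\Ccal$ take values in $[-1,1]$, then $f_1f_2/8\in\Ccal$. This follows from
\[
f_1f_2=\Bigl(\frac{f_1+f_2}2\Bigr)^2-\Bigl(\frac{f_1-f_2}2\Bigr)^2,\qquad
t^2=2\int_0^1\bigl[(t-s)_++(-t-s)_+\bigr]ds\quad(|t|\le1).
\]

\emph{Step 2 (localisation).} By Theorem~\ref{thm:scheme}(b), $|R|\le CH$. On each cell, compare $Q_1\varphi$ with a Taylor polynomial of $\varphi$ and apply Markov's inequality. This gives $|R'|+|R''|\le CH$. A smooth partition of unity then gives $R=\sum_{j\in\Z}R_j$, with $R_j$ supported in $[j,j+2]$ and $|R_j''|\le CH$.

Let $\pi_j$ be the sum of the $N_{i,k}$ that do not vanish on $(j,j+2)$. It equals one on $[j,j+2]$ and is supported in $[j-k,j+k+2]$.

Fix a residue class $\Gamma$ modulo $4k+4$. Prescribing B-spline coefficients gives a periodic spline $y$ with $y(x)=x-j$ on the support of $\pi_j$, for all $j\in\Gamma$. By Taylor's formula,
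\[
\sum_{j\in\Gamma}R_j(x)=\int_0^2\Bigl(\sum_{j\in\Gamma}R_j''(j+\tau)\,\pi_j(x)\Bigr)\,(y(x)-\tau)_+\,d\tau .
\]
The first factor is a spline in $x$ whose size and Lipschitz constant are at most $CH$. The second is bounded and lies in $C\cdot\Ccal$. Step 1 and summation over $\Gamma$ prove the claim.

\emph{Step 3 (assembly).} Replace each layer of $F$ by a block of layers. In parallel, the block computes the sums $\sum_iQ_1\varphi_{\ell,j,i}(x_i)$ and approximations to the normalised remainders $R/(CH)$ of the edges with $H>0$. All these layers have Lipschitz constant at most one. A final linear layer adds the remainders with their weights $CH$. Its Lipschitz constant is at most $1+C\kappa$. The resulting network has $\beta\le(1+C\kappa)^L\le e^{C\sigma}$, and converges to $F$ as the approximations improve.
\end{proof}

This proves Theorem~\ref{thm:main}(ii).

\subsection{The exponent must depend on the degree}

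\begin{proposition}\label{prop:alpha}
Fix $\alpha>0$. For all sufficiently large $k$, inequality \eqref{eq:bernstein} fails with this exponent, whatever the constant $C$.
\end{proposition}

\begin{proof}
Put $\gamma=1/200$ and choose an integer $n$ with $n^\alpha\gamma^2>1$. Call a function $\xi$ on $[0,1]$ \emph{attainable} if, for every $\varrho\in(0,1]$, the function $\varrho\,\xi(\cdot/\varrho)$ is the restriction to $[0,\varrho]$ of an element of $\Ccal$.

Let $S(t,y)$ be a polynomial with $2\deg_yS\le k-1$, and consider the flow
\begin{equation}\label{eq:flow}
\dot y=-\int_0^yS(t,z)^2\,dz,\qquad0\le t\le1 .
\end{equation}
Its time-one map is attainable. Indeed, Lemma~\ref{lem:blend} extends $S(t,\cdot/\varrho)^2$ from $[0,\varrho]$ to a bounded nonnegative spline. Sufficiently short Euler steps are then $1$-Lipschitz spline edges, and their compositions converge to the rescaled flow.

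Let $\chi(y)=\frac34y+\sin(2\pi ny)/(16\pi n)$. The maps $\chi_t=(1-t)\,\mathrm{id}+t\chi$ form the flow of a field that vanishes at $0$. The spatial derivative of this field is $-\bigl((1-\chi')/\chi_t'\bigr)\circ\chi_t^{-1}<0$. Approximate the square root of its absolute value by a polynomial $S$ on $[0,1]^2$. By Gronwall's inequality, for large $k$ the flow \eqref{eq:flow} gives an attainable $\widetilde\chi$ within $1/(1000n)$ of $\chi$.

Clip $\frac12(\widetilde\chi-\frac34\mathrm{id})$ to $[0,\gamma/n]$. The result is attainable and crosses this interval at least $n$ times. Composing $j$ rescaled copies gives $f_j\in\Ccal$ with
\[
0\le f_j\le(\gamma/n)^j\ \text{ on }\R,\qquad\int_0^1|f_j'|\ge\gamma^j .
\]
The mean of $f_j'$ over any interval of length $2n^{-j}$ is at most $\gamma^j/2$ in absolute value. So for some $t\le2n^{-j}$,
\[
\int_0^1|f_j'(x+t)-f_j'(x)|^2dx\ge\gamma^{2j}/4 .
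\]
Inequality \eqref{eq:bernstein} passes to $\Ccal$ by weak lower semicontinuity. It would give $\gamma^{2j}\le Cn^{-j\alpha}$ for all $j$, contrary to the choice of $n$.
\end{proof}

\section{Consequences: the cost of stability}
\label{sec:regimes}

Write $G=1/h$ for the number of grid intervals per unit length.

\paragraph{Regime I: the exact budget.}
For $B=1$, the smallest grid that guarantees accuracy $\varepsilon$ on $\Tcal_k(L,\kappa)$ satisfies
\[
G\ \asymp\ 1+\min\Bigl\{\frac1\varepsilon,\ \Bigl(\frac{L\kappa}\varepsilon\Bigr)^{1/(k+1)}\Bigr\}.
\]
The original architecture suffices, and no larger one improves the order. At fixed accuracy the required grid stops growing with depth.

\paragraph{Regime II: fixed slack and a fine grid.}
Fix $B>1$. If $G\ge C(k,B)(L\kappa)^{1/k}$, further refinement is unnecessary. Additional depth and width give any accuracy within the budget.

\paragraph{Regime III: fixed slack and a coarse grid.}
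If $1\le G\le c(k,B)(L\kappa)^{1/k}$, the minimax error is of order $1/G$. Smoothness of the edges then gives no gain in order over mere Lipschitz continuity, however large the approximating network is.

\paragraph{Scope of the lower bounds.}
They use smoothness at the knots, which holds for the B-spline edges of \cite{KAN}. The space in \cite{Tankman} also allows corners, and \eqref{eq:fold} shows that Theorem~\ref{thm:bernstein} is false for that space. The budget and the mesh must also be measured in the same hidden coordinates, since enlarging a hidden variable amounts to refining its grid.

\section{Open problems}

\begin{problem}[The best exponent]
The variation bound gives \eqref{eq:bernstein} with $\alpha=1$ for $k=2,3$. By Proposition~\ref{prop:alpha}, the best exponent tends to zero as $k\to\infty$. What is its value for $k=4$, and how fast does it decay?
\end{problem}

\begin{problem}[Large budgets]
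Theorem~\ref{thm:main} identifies the critical slack up to constants when $\sigma$ is bounded. As $\sigma\to\infty$, what is the least $B$ for which $\Err_k(L,\kappa;h,B)=0$? Theorem~\ref{thm:zero} gives $e^{C\sigma}$, and we do not know whether a power of $\sigma$ suffices.
\end{problem}

\end{document}
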